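# CONTINUITY AND DISCONTINUITY THEOREMS FOR ERGODIC RETRACTIONS OF GENERALIZED HYBRID MAPPINGS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the limit in the mean convergence theorem of Hojo and Takahashi depends continuously on the initial point. Consider Mann's iteration with $0\le\alpha_n<1$ and $\sum(1-\alpha_n)=\infty$. We prove that its mean limit is continuous for every continuous generalized hybrid mapping with a fixed point in a Hilbert space if and only if
$$\liminf_{n\to\infty}\frac{\sum_{k\le n}\alpha_k(1-\alpha_k)}{\sum_{k\le n}(1-\alpha_k)}>0 .$$
When this condition fails, as it does if $\alpha_n\to0$, the limit is discontinuous for an explicit Lipschitz nonspreading mapping on a cone. In that case we also determine exactly which real functions occur as coordinates of the limit along bounded continuous families of initial points.

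*Mathematics Subject Classification.* 47H25, 47J25, 47H09, 26A21.

*Key words and phrases.* Generalized hybrid mapping, nonspreading mapping, Mann iteration, ergodic retraction, semicontinuous function.

## 1 Introduction

Consider a self-mapping $T$ of a nonempty closed convex set $C$ in a real Hilbert space $H$, and write $F(T)$ for its fixed point set. Nonlinear ergodic theory starts from the following result of Baillon [2].

**Theorem 1.1.** *If $T$ is nonexpansive and $F(T)\ne\emptyset$, then for each $x\in C$ the means $\frac1n\sum_{k=0}^{n-1}T^kx$ have a weak limit in $F(T)$.*

As a function of $x$, this limit is a nonexpansive retraction $Q$ onto $F(T)$ with $QT=TQ=Q$. Takahashi [13] constructed such ergodic retractions for amenable semigroups of nonexpansive mappings.

Kocourek, Takahashi and Yao [11] call $T$ *$(\alpha,\beta)$-generalized hybrid* if
$$\alpha\|Tx-Ty\|^2+(1-\alpha)\|x-Ty\|^2\le\beta\|Tx-y\|^2+(1-\beta)\|x-y\|^2\qquad(x,y\in C).$$
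The pairs $(1+\mu,\mu)$ give the $\lambda$-hybrid mappings of [1], with $\lambda=1-\mu$. The values $\mu=0,\frac12,1$ give the nonexpansive, hybrid and nonspreading mappings, respectively. The next two theorems concern Mann's iteration
$$x_1=x,\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)Tx_n,\qquad 0\le\alpha_n<1 .\tag{1.1}$$
In both, $T$ is generalized hybrid, $F(T)\neq\emptyset$, and $P$ is the metric projection onto $F(T)$.

**Theorem 1.2** (Kocourek, Takahashi and Yao [11]). *If $\liminf\alpha_n(1-\alpha_n)>0$, then $x_n\rightharpoonup\lim_n Px_n$.*

**Theorem 1.3** (Hojo and Takahashi [8]). *If $\alpha_n\to0$, then $\frac1n\sum_{k=1}^nx_k\rightharpoonup\lim_nPx_n$.*

Both theorems produce a retraction
$$Qx=\lim_{n\to\infty}Px_n ,$$
which depends on $\{\alpha_n\}$. It is nonexpansive whenever $T$ is. In general $Q$ is quasi-nonexpansive, like the ergodic retractions that Kaczor and Reich [9] construct for quasi-nonexpansive semigroups. This gives continuity only at the points of $F(T)$. By contrast, the Halpern-type theorem in [8] has the limit $Pu$, which is nonexpansive in the anchor $u$. We therefore ask:

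*If $T$ is continuous, does the limit in Theorem 1.3 depend continuously on $x$? For which sequences $\{\alpha_n\}$ is $Q$ always continuous?*

To our knowledge these questions have not been considered. In this paper we answer them for all $\{\alpha_n\}\subset[0,1)$ with $\sum(1-\alpha_n)=\infty$. The deciding condition is
$$\liminf_{n\to\infty}\frac{\sum_{k\le n}\alpha_k(1-\alpha_k)}{\sum_{k\le n}(1-\alpha_k)}>0 .\tag{D}$$
We first prove that (D) makes $Q$ continuous for every continuous generalized hybrid mapping with a fixed point. We then give, for each $\mu>0$, one Lipschitz $(1+\mu,\mu)$-generalized hybrid mapping for which $Q$ is discontinuous whenever (D) fails. Thus the answer is affirmative in the setting of Theorem 1.2 and negative for every sequence allowed in Theorem 1.3. The example has no continuous ergodic retraction at all, although its Lipschitz constant tends to $1$ as $\mu\to0$. Finally, when (D) fails, we show that the coordinates of $Q$ along bounded continuous families of initial points are exactly the differences of bounded semicontinuous functions.

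Several ideas come from earlier work. Lemma 2.5 uses the two-index recursion of Baillon and Bruck [3] and of Cominetti, Soto and Vaisman [5], with a quadratic majorant modelled on Kobayashi's estimate [10]. Weakly null orbits bounded away from zero appear in the counterexamples to strong convergence of Genel and Lindenstrauss [6] and of Bauschke and Tung [4]. Their mappings are nonexpansive, so their retractions are continuous. Our example is a normalized power iteration. Its instability is the familiar failure of that method at a vector orthogonal to the leading eigenspace. What is new is that it satisfies the hybrid inequality.

## 2 Preliminaries

From now on $\{\alpha_n\}\subset[0,1)$ satisfies $\sum(1-\alpha_n)=\infty$, and
$$t_n=1-\alpha_n,\qquad\tau_n=\sum_{k<n}t_k,\qquad\sigma_n=\sum_{k<n}\alpha_kt_k .$$
Condition (D) reads $\liminf\sigma_n/\tau_n>0$. When a parameter $\mu\geq0$ is in use, we put $\nu=1+\mu$, and $K$ denotes positive constants depending only on $\mu$.

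In this section $T$ is generalized hybrid and $F(T)\neq\emptyset$. Then $\|Tx-p\|\le\|x-p\|$ for $x\in C$ and $p\in F(T)$, and $F(T)$ is closed and convex; see [8]. Put
$$\Delta(x,y)=\|Tx-y\|^2-\|x-y\|^2=\|x-Tx\|^2-2\langle x-y,x-Tx\rangle .$$
For the sequence (1.1), write $a_n=x_n-Tx_n$. For every $y\in H$,
$$\|x_{n+1}-y\|^2=\|x_n-y\|^2+t_n\Delta(x_n,y)-\alpha_nt_n\|a_n\|^2 .\tag{2.1}$$
Hence, for $p\in F(T)$, the sequence $\{\|x_n-p\|\}$ is nonincreasing and
$$\sum_n\alpha_nt_n\|a_n\|^2\le\|x-p\|^2 .\tag{2.2}$$

**Lemma 2.1** (Takahashi and Toyoda [14]). *Let $F\subset H$ be nonempty, closed and convex. If $\{\|x_n-p\|\}$ is nonincreasing for each $p\in F$, then the metric projections of $x_n$ onto $F$ converge in norm.*

So $Qx=\lim Px_n$ exists. Since $\langle x_n-Px_n,p-Px_n\rangle\le0$, we have
$$\limsup_{n\to\infty}\langle x_n-Qx,p-Qx\rangle\le0\qquad(p\in F(T)).\tag{2.3}$$

With $a=x-Tx$ and $b=y-Ty$, expansion gives
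$$\|Tx-Ty\|^2-\|x-y\|^2=\Delta(x,y)+\Delta(y,x)-2\langle a,b\rangle .$$
The generalized hybrid inequality is therefore equivalent to
$$(\alpha-\beta)\Delta(x,y)+\Delta(y,x)\le2\alpha\langle a,b\rangle .\tag{2.4}$$
For $(\alpha,\beta)=(1+\mu,\mu)$ it takes either of the equivalent forms
$$\Delta(x,y)+\Delta(y,x)\le2\nu\langle a,b\rangle,\qquad\|Tx-Ty\|^2\le\|x-y\|^2+2\mu\langle a,b\rangle .\tag{2.5}$$

The argument of [8], with weights, shows that $Qx$ is always a mean limit.

**Lemma 2.2.** *The means $z_n=\tau_{n+1}^{-1}\sum_{k\le n}t_kx_k$ converge weakly to $Qx$.*

*Proof.* Fix $y\in C$ and put $b=y-Ty$. The partial sums of $\sum t_k\Delta(x_k,y)$ are bounded, by (2.1) and (2.2). So are those of $\sum t_ka_k=\sum(x_k-x_{k+1})$. Averaging (2.4) with the weights $t_k$ gives
$$\limsup_n\big(\|b\|^2+2\langle z_n-y,b\rangle\big)\le0 .$$
If $y$ is a weak cluster point of $\{z_n\}$, it follows that $b=0$. Then (2.3) with $p=y$ gives $\|y-Qx\|^2\le0$. □

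**Lemma 2.3.** *Either $Q=P$ on $C$, or $T$ satisfies (2.5) for some $\mu\ge0$.*

*Proof.* Suppose $\alpha\ge\beta$. Adding (2.4) to the same inequality with $x$ and $y$ exchanged gives (2.5) with $\nu=2\alpha/(1+\alpha-\beta)$. If $\mu=\nu-1<0$, then taking $y=x$ shows that $T$ is the identity.

Suppose $\alpha<\beta$. For $p\in F(T)$, (2.4) gives $\Delta(x,p)\ge0$, and hence $\Delta(x,p)=0$. Thus $x-Tx$ is orthogonal to $F(T)-F(T)$ for all $x\in C$. The same is then true of $x_n-x$, so $Px_n=Px$. □

**Lemma 2.4.** *If $T$ is continuous, then for every $x\in C$,*
$$\limsup_{y\to x}\|Qy-Qx\|\le\lim_{n\to\infty}\operatorname{dist}(x_n,F(T))\le\operatorname{dist}(x,F(T)).$$

*Proof.* Let $\{y_n\}$ be the sequence (1.1) starting at $y$. For $m\ge n$,
$$\|Py_m-Py_n\|\le\|y_m-Py_n\|\le\|y_n-Py_n\| .$$
Hence $\|Qy-Qx\|\le\operatorname{dist}(y_n,F(T))+\|Py_n-Qx\|$. Let $y\to x$ and then $n\to\infty$. □

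The last lemma bounds the later oscillation of $\{x_n\}$ by a single earlier residual.

**Lemma 2.5.** *Suppose that (2.5) holds with $\mu\ge0$. Then for $m,n\ge k$,*
$$\|x_m-x_n\|^2\le64\nu^4\|a_k\|^2\big((\tau_m-\tau_n)^2+\tau_m+\tau_n+2\big).$$

*Proof.* By restarting the iteration at $x_k$, we may assume $k=1$. Put $r=\|a_1\|$, $d_n=\|x_n-x_1\|$ and $\theta_n=\tau_n/\nu$. Also put $w_0=x_1$ and $w_n=x_n-\nu a_n$ for $n\ge1$.

We first estimate $\|w_j-w_0\|$. From (2.1), (2.5) and $\Delta(x_1,x_n)\ge-2rd_n$, we get
$$d_{n+1}^2-d_n^2\le2rt_nd_n+2\nu\langle x_n-x_{n+1},a_1\rangle .$$
Summation gives $d_i^2\le2r(\tau_j+\nu)\max_{n\le j}d_n$ for $i\le j$. Hence $d_j\le2\nu r(1+\theta_j)$. With $d=x_j-x_1$, (2.5) also gives
$$\|a_j-d-\nu a_1\|^2\le\|d+\nu a_1\|^2-2\langle d,a_1\rangle-r^2\le(d_j+\nu r)^2 .$$
So $\|a_j\|\le2(d_j+\nu r)\le6\nu r(1+\theta_j)$, and
$$\|w_j-w_0\|\le8\nu^2r(1+\theta_j).\tag{2.6}$$

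Next put $c_0=0$ and $c_n=\mu\nu\|a_n\|^2$. Expanding and using (2.5), we obtain
$$\|w_i-w_j\|^2-c_i-c_j\le\|x_i-x_j\|^2\qquad(i,j\ge1).\tag{2.7}$$
With $s_n=t_n/\nu$, we have $x_{n+1}=(1-s_n)x_n+s_nw_n$ and $(1-s_n)\|x_n-w_n\|^2\ge c_n$. Therefore, for every $y\in H$,
$$\|x_{n+1}-y\|^2\le(1-s_n)\|x_n-y\|^2+s_n\big(\|w_n-y\|^2-c_n\big).$$
Define probability distributions $\pi^n$ on $\{0,\dots,n-1\}$ by $\pi^1=\delta_0$ and $\pi^{n+1}=(1-s_n)\pi^n+s_n\delta_n$, where $\delta_n$ is the unit mass at $n$. Iterating the last inequality in each variable gives
$$\|x_m-x_n\|^2\le\sum_{i<m}\sum_{j<n}\pi^m_i\pi^n_j\big(\|w_i-w_j\|^2-c_i-c_j\big).\tag{2.8}$$

Set $\theta_0=-1$. By induction, the function $i\mapsto\theta_i$ has mean $\theta_n-1$ under $\pi^n$. Its variance $v_n$ satisfies $v_1=0$ and $v_{n+1}=(1-s_n)(v_n+s_n)$, so $v_n\le1$. Consequently
$$\Phi(i,j)=(\theta_i-\theta_j)^2+\theta_i+\theta_j+2$$
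satisfies $\sum_{i,j}\pi^m_i\pi^n_j\Phi(i,j)\le\Phi(m,n)$. Moreover $\Phi(0,0)=0$ and $\Phi(0,j)\ge(1+\theta_j)^2$ for $j\ge1$.

We now obtain $\|x_m-x_n\|^2\le64\nu^4r^2\Phi(m,n)$ by induction on $m+n$. In (2.8), use (2.6) for the terms with a zero index, and use (2.7) and the induction hypothesis for the others. Since $\nu\ge1$, the lemma follows. □

## 3 Continuity Theorem

In this section we prove that (D) is sufficient. Comparing $x_n$ with $y_n$ directly through (2.5) would require a bound for $\sum t_n\|a_n\|^2$, which (2.2) does not supply. Instead we compare the two sequences after averaging them, near time $M$, over windows of length $\sqrt M$.

**Theorem 3.1.** *Let $C$ be a nonempty closed convex set in a real Hilbert space, and let $T:C\to C$ be continuous and generalized hybrid, with $F(T)\ne\emptyset$. If $\{\alpha_n\}\subset[0,1)$ satisfies $\sum(1-\alpha_n)=\infty$ and (D), then $Q$ is norm continuous on $C$.*

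*Proof.* By Lemma 2.3 we may assume (2.5) with $\mu\ge0$. After a translation, $0\in F(T)$. Fix $B>0$ and take $x,y\in C$ of norm less than $B$. Let $\{x_n\}$ and $\{y_n\}$ be their sequences (1.1), and put $b_n=y_n-Ty_n$. Objects defined below for $x$ are defined in the same way for $y$.

*Step 1: a square-summable quantity.* Put $r_n=\min_{k\le n}\|a_k\|$. By (D), there are $c>0$ and $N$ such that $\tau_n\le\tau_N+\sigma_n/c$ for all $n$. Since $\{r_n\}$ is nonincreasing, summation by parts and (2.2) give
$$\sum_nt_nr_n^2\le\tau_Nr_1^2+\frac1c\sum_n\alpha_nt_nr_n^2\le\Big(4\tau_N+\frac1c\Big)B^2 .$$
For $u\ge0$, let $n(u)$ be the index $n$ with $\tau_n\le u<\tau_{n+1}$. Define
$$\rho_x(u)=r_{n(u)},\qquad g_x(u)=\alpha_{n(u)}\|a_{n(u)}\|^2,\qquad e_x(M)^2=M\rho_x(M)^2+\int_M^{5M}g_x .$$
We have $M\rho_x(M)^2\le2\int_{M/2}^M\rho_x^2$, and each $u$ lies in at most three of the intervals $[2^j,5\cdot2^j]$. Hence
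$$\sum_{j\ge0}e_x(2^j)^2\le2\sum_nt_nr_n^2+3\sum_n\alpha_nt_n\|a_n\|^2\le E^2,\tag{3.1}$$
where $E$ depends only on $B$ and $\{\alpha_n\}$.

*Step 2: interpolation.* Put $x(u)=x_{n(u)}$, $a(u)=a_{n(u)}$ and $\vartheta(u)=u-\tau_{n(u)}$. Let $X$ and $N_x$ be the piecewise affine functions with $X(\tau_n)=x_n$ and $N_x(\tau_n)=\|x_n\|^2$. Then, almost everywhere,
$$X=x(\cdot)-\vartheta a,\qquad X'=-a,\qquad\|X\|^2\le N_x,\qquad N_x'\le\|a\|^2-2\langle x(\cdot),a\rangle ,$$
the last inequality coming from (2.1). Applying (2.5) to $x(u)$ and $y(v)$, we obtain for almost all $u,v$
$$N_x'(u)+N_y'(v)+2\langle a(u),y(v)\rangle+2\langle b(v),x(u)\rangle\le2\nu\langle a(u),b(v)\rangle .\tag{3.2}$$
Define
$$f=N_x+N_y-2\langle X,Y\rangle,\qquad\delta(M)=\frac1M\int_M^{2M}f .$$
Note that $\|X-Y\|^2\le f\le4B^2$.

*Step 3: passing from $M$ to $2M$.* We claim that, for $M\ge1$,
$$\delta(2M)\le\delta(M)+Ke_x(M)e_y(M)+8B^2M^{-1/2}.\tag{3.3}$$
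Put $L=\sqrt M$, and write $\bar h(u)=\frac1L\int_u^{u+L}h$ for any function $h$. Lemma 2.5 shows that
$$\|x_m-x_n\|\le KL\rho_x(M)\quad\text{if }n(M)\le m,n\le n(5M)+1\text{ and }|\tau_m-\tau_n|\le L+2 .\tag{3.4}$$
By convexity, $\|X(u)-X(v)\|\le KL\rho_x(M)$ whenever $u,v\in[M,5M]$ and $|u-v|\le L$. In particular, $\|\bar a\|\le K\rho_x(M)$ on $[M,4M]$.

We also need to estimate $\overline{\vartheta a}(u)$ for $u\in[M,4M]$. At most two intervals $[\tau_n,\tau_{n+1}]$ overlap $[u,u+L]$ without being contained in it. Each of them contributes to $\int_u^{u+L}\vartheta a$ a vector of norm at most $\|x_{n+1}-x_n\|$. The intervals contained in $[u,u+L]$, say those with $i\le n<j$, contribute
$$\frac12\sum_{i\le n<j}t_n^2a_n=\frac12(x_i-x_j)-\frac12\sum_{i\le n<j}\alpha_nt_na_n .$$
By the Cauchy–Schwarz inequality, the last sum has norm at most $L\,\overline{g_x}(u)^{1/2}$. Together with (3.4), this gives $\|\overline{\vartheta a}\|\le K\rho_x(M)+\overline{g_x}^{\,1/2}$. Therefore
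$$\int_M^{4M}\big(\|\bar a\|^2+\|\overline{\vartheta a}\|^2\big)\le Ke_x(M)^2 .\tag{3.5}$$

Now let $W=\overline{N_x}+\overline{N_y}-2\langle\bar X,\bar Y\rangle$. Then
$$W'=\overline{N_x'}+\overline{N_y'}+2\langle\bar a,\bar Y\rangle+2\langle\bar b,\bar X\rangle .$$
Average (3.2) over the square $[u,u+L]^2$, and use $\overline{x(\cdot)}=\bar X+\overline{\vartheta a}$ and its analogue for $y$. The result is
$$W'\le2\nu\langle\bar a,\bar b\rangle-2\langle\bar a,\overline{\vartheta b}\rangle-2\langle\bar b,\overline{\vartheta a}\rangle .$$
By (3.5), it follows that
$$W(2u)-W(u)\le Ke_x(M)e_y(M)\qquad(M\le u\le2M).$$
On the other hand, for $u\in[M,4M]$,
$$|W(u)-\bar f(u)|=\Big|\frac2L\int_u^{u+L}\langle X(v)-\bar X(u),Y(v)-\bar Y(u)\rangle\,dv\Big|\le KM\rho_x(M)\rho_y(M).$$
Hence $\bar f(2u)-\bar f(u)\le Ke_x(M)e_y(M)$ on $[M,2M]$. The mean values of $\bar f(u)$ and $\bar f(2u)$ over this interval differ from $\delta(M)$ and $\delta(2M)$, respectively, by at most $4B^2L/M$. This proves (3.3).

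*Step 4: conclusion.* Applying (2.3) to both sequences gives
$$\liminf_n\langle x_n-y_n,Qx-Qy\rangle\ge\|Qx-Qy\|^2 .$$
This passes to the interpolants, so $\|Qx-Qy\|^2\le\liminf_{u\to\infty}f(u)$. Sum (3.3) over $M=2^j$, $j\ge J$, and use (3.1) for $y$. We obtain
$$\|Qx-Qy\|^2\le\delta(2^J)+KE\Big(\sum_{j\ge J}e_x(2^j)^2\Big)^{1/2}+KB^22^{-J/2}.$$
Fix $J$ and let $y\to x$. Since $T$ is continuous, $y_n\to x_n$ for each $n$. Thus $f\to2(N_x-\|X\|^2)$ uniformly on $[2^J,2^{J+1}]$. On that interval, (3.4) gives
$$N_x(u)-\|X(u)\|^2\le\|x_{n(u)+1}-x_{n(u)}\|^2\le Ke_x(2^J)^2 .$$
Letting $J\to\infty$ and using (3.1) for $x$, we conclude that $Qy\to Qx$ as $y\to x$. □

Since $\liminf\alpha_n>0$ implies (D), we have the following consequence.

**Theorem 3.2.** *If the mapping $T$ in Theorem 1.2 is continuous, then the weak limit of $\{x_n\}$ is a norm continuous function of $x$.*

## 4 Discontinuity Theorem

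In this section we prove that (D) is necessary. Fix $\mu>0$. Let $C_0$ be the cone of vectors with nonnegative coordinates in $H_0=\mathbb R^2\oplus\ell^2(\mathbb Z)$, and let $S$ be the bilateral shift. Define
$$U(v,\xi)=(v,S\xi),\qquad V=\frac{\mu I+U}{\nu},\qquad G=\frac{I-S}{\nu},\qquad\kappa=\frac{1+\mu}{\sqrt{1+\mu^2}}\le\sqrt2 .$$
Thus $V(v,\xi)=(v,\xi-G\xi)$. For $x\in C_0$ we have $\langle x,Ux\rangle\ge0$, and so $\|x\|/\kappa\le\|Vx\|\le\|x\|$. Since $2\langle\xi,G\xi\rangle=\nu\|G\xi\|^2$, we also have
$$\|(I-sG)\xi\|^2=\|\xi\|^2-s(\nu-s)\|G\xi\|^2 .\tag{4.1}$$

**Lemma 4.1.** *Let $x=(v,\xi)$ and $y$ belong to $C_0$. Suppose that $x'\in Vx+C_0$ and $y'\in Vy+C_0$ satisfy $\|x'\|=\|x\|$ and $\|y'\|=\|y\|$. Then*
$$\|x'-y'\|^2\le\|x-y\|^2+2\mu\langle x-x',y-y'\rangle\qquad\text{and}\qquad\|x-x'\|^2\le\nu\|G\xi\|^2 .$$

*Proof.* We have $\nu x'-\mu x\in Ux+C_0$, and similarly for $y$. Inner products of vectors in $C_0$ are nonnegative and $U$ is an isometry. Hence
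$$0\le\langle\nu x'-\mu x,\nu y'-\mu y\rangle-\langle x,y\rangle=\nu\big(\langle x',y'\rangle-\langle x,y\rangle+\mu\langle x-x',y-y'\rangle\big).$$
As the norms are preserved, this is the first inequality. For the second,
$$\|x-x'\|^2=2\langle x,x-x'\rangle\le2\langle x,x-Vx\rangle=\nu\|G\xi\|^2 .\qquad\square$$

Call a self-mapping $T$ of $C_0$, or of $C_1=\{x\in C_0:\|x\|\le1\}$, *admissible* if it preserves norms and
$$T(v,\xi)=(v',c(\xi-G\xi))\quad\text{with }v'\ge v\text{ and }1\le c\le2 .$$
Here $v'$ and $c$ may depend on $(v,\xi)$, and the order is coordinatewise. By Lemma 4.1, such a mapping is $(1+\mu,\mu)$-generalized hybrid. Since $S$ has no eigenvectors, its fixed points are exactly the points with $\xi=0$.

Let $x_n=(v_n,\xi_n)$ be the sequence (1.1) of an admissible mapping, and let $c_n$ be the value of $c$ at $x_n$. Then
$$\xi_{n+1}=(\alpha_n+t_nc_n)(I-s_nG)\xi_n,\qquad s_n=\frac{t_nc_n}{\alpha_n+t_nc_n}\in\big[t_n,\min\{1,2t_n\}\big].$$
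So $\xi_n$ is a positive multiple of $\Pi_n\xi_1$, where $\Pi_n=\prod_{k<n}(I-s_kG)$.

The following facts hold uniformly over all choices of $s_n$ in the indicated intervals. The operators $\Pi_n$ are contractions, commute with $G$, and map nonzero nonnegative vectors to nonzero nonnegative vectors. Since $\mu t_n\le s_n(\nu-s_n)\le2\nu t_n$, identity (4.1) gives
$$\mu\sum_{n\ge m}t_n\|G\Pi_n\xi\|^2\le\|\Pi_m\xi\|^2,\qquad\|\Pi_n\xi\|^2\ge\|\xi\|^2-2\nu\tau_n\|G\xi\|^2 .\tag{4.2}$$
The Fourier multiplier of $\Pi_n$ has squared modulus at most $\exp(-\mu\tau_n|1-e^{i\theta}|^2/\nu^2)$. Using Parseval's identity and $|1-e^{i\theta}|\ge2|\theta|/\pi$ on $[-\pi,\pi]$, we get
$$\|\Pi_n\xi\|^2\le K\|\xi\|_{\ell^1}^2\,\tau_n^{-1/2}\qquad(n\ge2).\tag{4.3}$$
By density, $\Pi_n\xi\to0$ for every $\xi\in\ell^2(\mathbb Z)$.

**Lemma 4.2.** *Suppose that (D) fails, and let $0<\varepsilon<1$. There is a nonnegative unit vector $\xi\in\ell^2(\mathbb Z)$ with the following property. For every admissible mapping and every initial point $x_1=(v,\xi)$ in its domain,*
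$$\inf_n\|x_n\|^2\ge(1-\varepsilon)\|x_1\|^2\qquad\text{and}\qquad\sum_nt_n\frac{\|G\xi_n\|^2}{\|\xi_n\|^2}=\infty .$$

*Proof.* For an integer $L\ge1$, let $h_L$ be the unit vector proportional to $k\mapsto\max\{L-|k|,0\}$. Since $\sum_k\max\{L-|k|,0\}^2\ge2L^3/3$, we have
$$\|Gh_L\|^2\le3/L^2,\qquad\|h_L\|_{\ell^1}^2\le3L/2 .$$

Because (D) fails, $(1+\sigma_n)/\tau_n\to0$ along a subsequence. Along it, the integers $L=\lceil((1+\sigma_n)\tau_n)^{1/4}\rceil$ satisfy $L\to\infty$, $\sigma_n/L^2\to0$ and $L/\sqrt{\tau_n}\to0$. Given $\eta>0$, we can therefore choose $1=n_0<n_1<\cdots$ and $L_1<L_2<\cdots$ such that
$$L_i^2\ge12\nu\tau_{n_{i-1}},\qquad\frac{\sigma_{n_i}}{L_i^2}\le\eta8^{-i},\qquad\frac{L_i}{\sqrt{\tau_{n_i}}}\le\eta8^{-i}.$$
Put $\zeta=\sum_{j\ge1}2^{-j}h_{L_j}$ and $\xi=\zeta/\|\zeta\|$. Then
$$R_n:=\frac{\|G\xi_n\|^2}{\|\xi_n\|^2}=\frac{\|G\Pi_n\zeta\|^2}{\|\Pi_n\zeta\|^2}.$$

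Consider the block $I_i=\{n:n_{i-1}\le n<n_i\}$. For $n\in I_i$, positivity and (4.2) give
$$\|\Pi_n\zeta\|^2\ge4^{-i-1}\|\Pi_nh_{L_{i+1}}\|^2\ge4^{-i-1}/2 .$$
Convexity gives $\|G\Pi_n\zeta\|^2\le\sum_j2^{-j}\|G\Pi_nh_{L_j}\|^2$. If $j\ge i$, then
$$\sum_{n\in I_i}\alpha_nt_n\|G\Pi_nh_{L_j}\|^2\le3\sigma_{n_i}/L_i^2\le3\eta8^{-i}.$$
If $j<i$, then by (4.2) and (4.3) the same sum is at most
$$\mu^{-1}\|\Pi_{n_{i-1}}h_{L_j}\|^2\le KL_{i-1}/\sqrt{\tau_{n_{i-1}}}\le K\eta8^{-i}.$$
Thus $\sum_{n\in I_i}\alpha_nt_nR_n\le K\eta2^{-i}$, and so $\sum_n\alpha_nt_nR_n\le K\eta$.

By (2.1) with $y=0$ and Lemma 4.1,
$$\|x_n\|^2-\|x_{n+1}\|^2=\alpha_nt_n\|a_n\|^2\le\nu\|x_1\|^2\alpha_nt_nR_n .$$
The first assertion follows when $\eta$ is small enough.

Finally, $\|\Pi_n\xi\|^2=\prod_{k<n}(1-s_k(\nu-s_k)R_k)$ is a product of positive factors and tends to zero. Hence $\sum s_k(\nu-s_k)R_k=\infty$, which gives the second assertion. □

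**Theorem 4.3.** *For $\mu>0$, define $T_\mu:C_0\to C_0$ by $T_\mu0=0$ and*
$$T_\mu x=\|x\|\,\frac{\mu x+Ux}{\|\mu x+Ux\|}\qquad(x\neq0).$$

1. *The mapping $T_\mu$ is $(1+\mu,\mu)$-generalized hybrid and $\kappa$-Lipschitz, where $\kappa=(1+\mu)/\sqrt{1+\mu^2}$.*
2. *If (D) fails, then for each $\varepsilon\in(0,1)$ there is $x\in C_0$ with*
$$\limsup_{y\to x}\|Qy-Qx\|\ge(1-\varepsilon)\operatorname{dist}(x,F(T_\mu))>0 .$$
3. *There is no continuous retraction $R$ of $C_0$ onto $F(T_\mu)$ with $RT_\mu=R$.*

*Proof.* For $x\ne0$ we have $T_\mu x=cVx$ with $c=\|x\|/\|Vx\|\in[1,\kappa]$. So $T_\mu$ is admissible. For unit vectors $u,u'$ and numbers $r,r'\ge0$,
$$\|ru-r'u'\|^2=(r-r')^2+rr'\|u-u'\|^2 .$$
For unit vectors $u,u'\in C_0$, this identity gives
$$\|Vu\|\|Vu'\|\,\|T_\mu u-T_\mu u'\|^2\le\|Vu-Vu'\|^2\le\|u-u'\|^2 .$$
Hence $\|T_\mu u-T_\mu u'\|\le\kappa\|u-u'\|$. The same identity and positive homogeneity extend this bound to $C_0$. This proves (1).

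We have $P(v,\xi)=(v,0)$. If $x_1=(v,\xi)$, then $x_n$ is a positive multiple of $(v,\Pi_n\xi)$. Thus $Q(0,\xi)=0$. If $v\ne0$, then $\Pi_n\xi\to0$ gives
$$x_n\to Q(v,\xi)=\Big(\lim_k\|x_k\|\Big)\Big(\frac v{\|v\|},0\Big).\tag{4.4}$$
Take $\xi$ from Lemma 4.2 and put $x=(0,\xi)$. Then $\operatorname{dist}(x,F(T_\mu))=1$ and $Qx=0$, whereas $\|Q(v,\xi)\|^2\ge1-\varepsilon$ for every $v\ne0$. Letting $v\to0$ proves (2).

For (3), apply (4.4) with $\alpha_n=0$, so that the norms $\|x_n\|$ are constant. Let $\xi$ be a nonnegative unit vector and let $e_1,e_2$ be the standard basis of $\mathbb R^2$. A retraction as in (3) would satisfy
$$R(se_i,\xi)=\lim_nRT_\mu^n(se_i,\xi)=\sqrt{1+s^2}\,(e_i,0)\qquad(s>0,\ i=1,2).$$
Letting $s\to0$ gives two different values for $R(0,\xi)$. □

By Lemma 2.4, the factor $1-\varepsilon$ in (2) cannot be replaced by a number greater than $1$. Combining Theorems 3.1 and 4.3, we obtain the criterion.

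**Theorem 4.4.** *Let $\{\alpha_n\}\subset[0,1)$ satisfy $\sum(1-\alpha_n)=\infty$, and let $\mu>0$. The following are equivalent:*

1. *condition (D) holds;*
2. *$Q$ is continuous for every continuous generalized hybrid self-mapping, with a fixed point, of a closed convex set in a real Hilbert space;*
3. *$Q$ is continuous for $T_\mu$.*

For example, let $\alpha_n=\frac12$ on a set $A\subset\mathbb N$ and $\alpha_n=0$ elsewhere. Then these conditions hold exactly when $A$ has positive lower density. In particular, the condition $\sum\alpha_n(1-\alpha_n)=\infty$ is not sufficient.

If $\alpha_n\to0$, then $\sigma_n/\tau_n\to0$. This answers the first question of the Introduction.

**Theorem 4.5.** *For every sequence $\{\alpha_n\}$ allowed in Theorem 1.3, the limit in that theorem is a discontinuous function of the initial point for each $T_\mu$, $\mu>0$. These include the nonspreading mapping $T_1$, the hybrid mapping $T_{1/2}$, and mappings with Lipschitz constants arbitrarily close to $1$.*

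## 5 Realization Theorem

In this section we determine how irregular the coordinates of $Q$ can be when (D) fails. The answer is the class of differences of bounded semicontinuous functions. On $[0,1]$, this class is strictly smaller than that of the bounded functions of the first Baire class; see [7].

**Theorem 5.1.** *Let $\{\alpha_n\}\subset[0,1)$ satisfy $\sum(1-\alpha_n)=\infty$ but not (D), and let $\mu>0$. Let $\Omega$ be a nonempty bounded closed convex set in a real Hilbert space. For $\varphi:\Omega\to\mathbb R$, the following are equivalent:*

1. *$\varphi$ is a difference of two bounded lower semicontinuous functions;*
2. *there are a continuous generalized hybrid self-mapping $T$ of a closed convex set $C$ in some real Hilbert space, a bounded continuous mapping $\iota:\Omega\to C$, points $p,q\in F(T)$ and $\lambda\in\mathbb R$ such that*
$$\varphi(\omega)=\lambda\langle Q\iota(\omega),p-q\rangle\qquad(\omega\in\Omega);$$
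3. *statement (2) holds with $C$ bounded, $\iota$ an affine isometry, and $T$ Lipschitz and $(1+\mu,\mu)$-generalized hybrid.*

*Proof.* Clearly (3) implies (2). Assume (2). For $p\in F(T)$, the function $\ell_p(x)=\lim_n\|x_n-p\|^2$ is a decreasing limit of continuous functions. So it is upper semicontinuous, and it is bounded on bounded sets. The identity
$$2\langle x_n,p-q\rangle=\|x_n-q\|^2-\|x_n-p\|^2+\|p\|^2-\|q\|^2$$
shows that $\langle x_n,p-q\rangle$ converges. By Lemma 2.2, its limit is $\langle Qx,p-q\rangle$. Hence
$$2\langle Qx,p-q\rangle=\ell_q(x)-\ell_p(x)+\|p\|^2-\|q\|^2 ,$$
and (1) follows.

Assume (1). After adding a constant to both functions and scaling, we can write $\varphi=\lambda(\varphi_1-\varphi_2)$ with lower semicontinuous $\varphi_i:\Omega\to[0,\frac14]$. For $s\ge0$, let $d_i(\omega,s)$ be the distance from $(\omega,s)$ to the epigraph of $\varphi_i$. The function $d_i$ is $1$-Lipschitz, and
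$$0\le d_i(\omega,s)\le\max\{\varphi_i(\omega)-s,0\}.$$
Since the epigraph is closed, $d_i(\omega,s)=0$ only if $s\ge\varphi_i(\omega)$.

For $\omega\in\Omega$ and $(v,\xi)\in C_1$, write $v=(v^1,v^2)$ and $d_i=d_i(\omega,v^i)$. Put
$$g(\xi)=\mu\|G\xi\|^2=\|\xi\|^2-\|\xi-G\xi\|^2\le\tfrac12\|\xi\|^2,\qquad m=\sum_{i=1}^2d_i\big(2v^i+g(\xi)d_i\big).$$
Here $0\le m\le\frac12$, because $d_i\le\frac14$, and $v^i<\frac14$ whenever $d_i>0$. Define $T^\omega(v,0)=(v,0)$, and for $\xi\ne0$ define
$$T^\omega(v,\xi)=\Big(v+g(\xi)(d_1,d_2),\ \sqrt{\|\xi\|^2-mg(\xi)}\;\frac{\xi-G\xi}{\|\xi-G\xi\|}\Big).$$
The squared norm of the first component is $\|v\|^2+mg(\xi)$, so $T^\omega$ preserves norms. The second component is $c(\xi-G\xi)$ with $1\le c\le\kappa$. Thus $T^\omega$ is admissible.

On $C=\Omega\times C_1$, put $T(\omega,x)=(\omega,T^\omega x)$. Lemma 4.1 applies to $x'=T^\omega x$ and $y'=T^{\omega'}y$ even when $\omega\neq\omega'$. Hence $T$ satisfies (2.5). Its fixed points are the points with $\xi=0$, and $P(\omega,v,\xi)=(\omega,v,0)$.

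To see that $T$ is Lipschitz, note that $d_i$, $g$ and $m$ are bounded Lipschitz functions on $C$. The last component of $T$ is $\|\xi\|\Psi(m,\xi/\|\xi\|)$, where
$$\Psi(m,u)=\sqrt{1-mg(u)}\,\frac{u-Gu}{\|u-Gu\|}.$$
This function is bounded and Lipschitz for $m\in[0,\frac12]$ and nonnegative unit vectors $u$. It remains to use $\|\xi\|\,\big\|\xi/\|\xi\|-\xi'/\|\xi'\|\big\|\le2\|\xi-\xi'\|$.

Take $\xi$ from Lemma 4.2 with $\varepsilon=\frac12$, and put $\iota(\omega)=(\omega,0,\xi)$. The sequence (1.1) starting there has the form $(\omega,v_n,\xi_n)$, with
$$v_{n+1}^i=v_n^i+t_ng(\xi_n)\,d_i(\omega,v_n^i).$$
By induction, $v_n^i$ is nondecreasing and at most $\varphi_i(\omega)$. Lemma 4.2 now gives $\|\xi_n\|^2\ge\frac12-\frac18$, and hence also $\sum t_ng(\xi_n)=\infty$. Since $\{v_n^i\}$ is bounded, $d_i(\omega,\cdot)$ must vanish at its limit. That limit is therefore $\varphi_i(\omega)$, and
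$$Q\iota(\omega)=\big(\omega,(\varphi_1(\omega),\varphi_2(\omega)),0\big).\tag{5.1}$$
Fix $\omega_0\in\Omega$. Then (3) holds with $p=(\omega_0,e_1,0)$ and $q=(\omega_0,e_2,0)$. □

Using (5.1), we can prescribe the discontinuities of $Q$ on a segment.

**Theorem 5.2.** *Let $\{\alpha_n\}$ and $\mu$ be as in Theorem 5.1, and let $D\subset[0,1]$. Then $D$ is a meagre $F_\sigma$ set if and only if it is the set of discontinuities of $Q\circ\iota$ for some Lipschitz $(1+\mu,\mu)$-generalized hybrid mapping $T:C\to C$ with a fixed point and some affine isometry $\iota:[0,1]\to C$.*

*Proof.* The mapping $Q\circ\iota$ is a pointwise limit of continuous mappings into a metric space. By Baire's theorem, its discontinuities form a meagre $F_\sigma$ set; see [12].

Conversely, let $D=\bigcup_{k\ge1}D_k$ with each $D_k$ closed and nowhere dense. Use (5.1) with
$$\varphi_1=\tfrac14\Big(1-\sum_k3^{-k}1_{D_k}\Big),\qquad\varphi_2=0 .$$
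The function $\varphi_1$ is lower semicontinuous, and it is continuous at every point outside $D$. It is less than $\frac14$ on $D$ and equals $\frac14$ on the dense complement of $D$. So it is discontinuous at every point of $D$. □

**Remark.** The mappings in Sections 4 and 5 are defined on proper convex subsets of infinite-dimensional spaces, and Lemma 4.1 depends on positivity. We have not determined whether a continuous generalized hybrid mapping defined on a whole Hilbert space can have a discontinuous ergodic retraction.

## References

[1] K. Aoyama, S. Iemoto, F. Kohsaka and W. Takahashi, *Fixed point and ergodic theorems for λ-hybrid mappings in Hilbert spaces*, J. Nonlinear Convex Anal. **11** (2010), 335–343.

[2] J.-B. Baillon, *Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert*, C. R. Acad. Sci. Paris Sér. A-B **280** (1975), 1511–1514.

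[3] J.-B. Baillon and R. E. Bruck, *The rate of asymptotic regularity is $O(1/\sqrt n)$*, in Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Dekker, New York, 1996, pp. 51–81.

[4] H. H. Bauschke and Tran Thanh Tung, *Cesàro means of firmly nonexpansive iterates need not converge strongly*, arXiv:2605.25491, 2026.

[5] R. Cominetti, J. A. Soto and J. Vaisman, *On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis*, Israel J. Math. **199** (2014), 757–772.

[6] A. Genel and J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math. **22** (1975), 81–86.

[7] R. Haydon, E. Odell and H. Rosenthal, *On certain classes of Baire-1 functions with applications to Banach space theory*, in Lecture Notes in Math. **1470**, Springer, Berlin, 1991, pp. 1–35.

[8] M. Hojo and W. Takahashi, *Weak and strong convergence theorems for generalized hybrid mappings in Hilbert spaces*, Sci. Math. Jpn. Online **e-2009**, 593–602.

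[9] W. Kaczor and S. Reich, *Ergodic retractions for semigroups in strictly convex Banach spaces*, Taiwanese J. Math. **15** (2011), 1447–1456.

[10] Y. Kobayashi, *Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups*, J. Math. Soc. Japan **27** (1975), 640–665.

[11] P. Kocourek, W. Takahashi and J.-C. Yao, *Fixed point theorems and weak convergence theorems for generalized hybrid mappings in Hilbert spaces*, Taiwanese J. Math. **14** (2010), 2497–2511.

[12] K. Kuratowski, *Topology*, Vol. I, Academic Press, New York, 1966.

[13] W. Takahashi, *A nonlinear ergodic theorem for an amenable semigroup of nonexpansive mappings in a Hilbert space*, Proc. Amer. Math. Soc. **81** (1981), 253–256.

[14] W. Takahashi and M. Toyoda, *Weak convergence theorems for nonexpansive mappings and monotone mappings*, J. Optim. Theory Appl. **118** (2003), 417–428.
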